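# A Berry-Esseen bound for quantum U-statistics in the non-i.i.d. case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ quantum systems in a product state whose factors may all differ, and an observable $T=\sum_A g_A$, where $g_A$ is a bounded self-adjoint operator acting on the systems in $A$. The $g_A$ need not commute, and no symmetry, lattice structure or bound on $|A|$ is assumed. We prove a Berry-Esseen bound for $T$, with an absolute constant, in terms of its one-body projections and the matrix with entries $\sum_{A\ni j,k}\|g_A\|$. The linear part of $T$ is allowed to vanish. The rate $n^{-1/2}$ follows for non-degenerate quantum U-statistics with a fixed bounded kernel. It also follows for all Hamiltonians whose variance is of order $n$ and for which $\sum_{A\ni j}|A|\,\|g_A\|$ is uniformly bounded. In contrast to the commutative case, the operator norms cannot be replaced by standard deviations.

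*Key words and phrases:* quantum U-statistics, Berry-Esseen bound, product states, Hoeffding decomposition, Lieb-Robinson bound.
*A.M.S. classification (2020):* 60F05, 62E20, 46L53.

## 1 Introduction and result

Let $\rho_1,\dots,\rho_n$ be density operators on separable Hilbert spaces $\mathcal K_1,\dots,\mathcal K_n$, which we call sites. For a bounded operator $X$ on $\mathcal K_1\otimes\dots\otimes\mathcal K_n$ put $\mathbb EX:=\mathrm{tr}((\rho_1\otimes\dots\otimes\rho_n)X)$. We study observables

$$T=\sum_{A\subset[n]}g_A, \tag{1}$$

where $[n]=\{1,\dots,n\}$ and $g_A$ is bounded, self-adjoint and acts only on the sites in $A$. The distribution function of $T$ is $\mathbb P(T\le x):=\mathbb E\,1_{(-\infty,x]}(T)$. Bounded statistics of independent random variables form the special case in which the $\mathcal K_j$ are $L^2$-spaces and the $g_A$ are multiplication operators.

Let $E_jX:=\mathrm{tr}_j(\rho_jX)$, regarded as an operator that acts trivially on site $j$, and let $E_A:=\prod_{j\in A}E_j$. These maps commute and do not increase the operator norm $\|\cdot\|$. They give the first step of the Hoeffding decomposition (see Guţă, Butucea (2010)):

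$$T=\mathbb ET+\sum_{j=1}^nT_j+U,\qquad T_j:=E_{[n]\setminus\{j\}}T-\mathbb ET. \tag{2}$$

We write

$$\sigma^2:=\mathrm{var}(T),\quad s_j^2:=\mathbb ET_j^2,\quad s^2:=\sum_js_j^2,\quad \beta_j:=\mathbb E|T_j|^3,\quad\beta:=\sum_j\beta_j .$$

The *interaction matrix* of the representation (1) is the symmetric $n\times n$ matrix $B$ with

$$B_{jk}:=\sum_{A\supset\{j,k\}}\|g_A\|\quad(j\ne k),\qquad B_{jj}:=0 .$$

Let $\lambda$ be its spectral norm, and let

$$\Delta^2:=\sum_{j<k}B_{jk}^2,\qquad \gamma^2:=\sum_{j,k}B_{jk}^2\,\min\{\sigma^2,\|T_j\|^2\}.$$

Finally, for $\sigma>0$ and with $\Phi$ the standard normal distribution function, put

$$D_n:=\sup_x\big|\mathbb P(T-\mathbb ET\le\sigma x)-\Phi(x)\big| .$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every product state and every observable (1) with $\mathbb ET=0$ and $\sigma=1$,*

$$D_n\le C\,\{\beta+\gamma+\lambda(1+\Delta^2)\}. \tag{3}$$

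We record two consequences, rescaled to arbitrary $\mathbb ET$ and $\sigma>0$. For $\sigma=1$, both $\lambda$ and $\gamma$ are at most $\sqrt2\Delta$. Since $D_n\le1$, it follows that

$$D_n\le C\Big(\frac\beta{\sigma^3}+\frac\Delta\sigma\Big). \tag{4}$$

Moreover $\gamma^2\le\lambda^2\sum_j\|T_j\|^2$, and $\sigma^2\le s^2+\Delta^2$ by (6) below. Hence

$$D_n\le\frac C{\sigma^3}\Big\{\beta+\lambda\Big(\sum_j\|T_j\|^2+\Delta^2\Big)\Big\}. \tag{5}$$

The bound (4) is suited to observables with a dominant linear part. The bound (5) can be small even when there is no linear part.

For commuting variables and kernels of order 2, Alberink (2000), extending work of Van Zwet (1984) to the non-i.i.d. case, obtained (4) with an explicit constant and with $\mathrm{var}(U)^{1/2}$ in place of $\Delta$. Later commutative results include Chen, Shao (2007) and Jing, Liu, Wang, Zhou (2026) for nearly linear statistics, and Privault, Serafin (2020) and Döbler (2023) for degenerate ones. These results use moments of the kernels and are not contained in Theorem 1. Some change is unavoidable: Section 4 shows that Alberink's inequality is false for non-commuting kernels, whatever the constant.

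For non-commuting kernels, Guţă, Butucea (2010) proved limit theorems, without rates, for identical states and a fixed symmetric kernel. Dasgupta, Warsi, Chatterjee (2026) treat efficiency and concentration in that setting. For local Hamiltonians on a lattice, a central limit theorem is due to Hartmann, Mahler, Hess (2004). Berry-Esseen bounds are given by Rai, Cirac, Alhambra (2024) and by Cramer, Brandão, Guţă, Alhambra, Scandi (2026). The latter authors also allow states with decaying correlations, which we do not. Their locality assumption excludes U-statistics, in which every site interacts with every other. We know of no earlier Berry-Esseen bound for general quantum U-statistics, even in the i.i.d. case.

For product states, Theorem 1 covers U-statistics, lattice Hamiltonians and graphs of growing degree by one inequality (Section 3). Each of $\beta$, $\gamma$ and $\lambda$ is needed in (3), to the first power (Section 4). Because $B$ has non-negative entries, the theorem does not exploit cancellation between couplings of different signs.

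## 2 Proof of the Theorem

The commutative proofs condition on part of the sample, which is not possible here. We use instead a differential equation for the characteristic function, following Tikhomirov (1980). Its error terms are controlled by counting the sites that have left their initial state, an idea familiar from mean-field dynamics (see Pickl (2011)).

Put

$$\alpha^2:=1+\Delta^2,\qquad \varepsilon:=\beta+\gamma+\lambda\alpha^2 .$$

We may assume that $\varepsilon\le c_0$, where $c_0\le1/64$ is an absolute constant to be fixed in Section 2.3. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which in Sections 2.1–2.4 do not depend on $c_0$. Inner products are antilinear in the first argument. For vectors in $\mathbb R^n$, $|\cdot|$ is the Euclidean norm and inequalities hold coordinatewise.

Purifying each $\rho_j$ changes none of the quantities in (3). So we suppose that $\mathbb EX=\langle\Omega,X\Omega\rangle$ for a unit vector $\Omega=\Omega_1\otimes\dots\otimes\Omega_n$. Let $P_j$ be the projection onto $\Omega_j$ at site $j$, and let $Q_j:=1-P_j$ and $P_A:=\prod_{j\in A}P_j$. Then

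$$P_AXP_A=(E_AX)P_A,\qquad (E_AX)\Omega=P_AX\Omega .$$

On the range of $Q_j$ we call site $j$ *excited*. The component of $T\Omega$ with no excited site is $0$, and the component with only $j$ excited is $T_j\Omega$. Thus all components of $U\Omega$ have at least two excited sites. Set

$$b_j:=\Big(\sum_kB_{jk}^2\Big)^{1/2}\le\lambda,\qquad a_j:=s_j+b_j .$$

As $Q_jg_A\Omega=0$ for $j\notin A$, we have for $j\neq k$

$$\|Q_jQ_kU\Omega\|\le B_{jk},\qquad\|Q_jU\Omega\|\le b_j,\qquad 1=s^2+\|U\Omega\|^2\le s^2+\Delta^2. \tag{6}$$

In particular $|a|\le2\alpha$.

Fix a number $r$ with $1\le r\le c_0/\varepsilon$, and divide the sites into

$$S:=\{j:\ rs_j\le\tfrac14\},\qquad R:=[n]\setminus S .$$

Let

$$\Pi:=P_S,\quad N:=\sum_{j\in S}Q_j,\quad U':=E_RU,\quad T':=E_RT=\sum_{j\in S}T_j+U' .$$

For $j\in R$ we have $1<4rs_j$ and $b_j\le s_j$. Also $\|(T-T')\Omega\|^2=\|(1-P_R)T\Omega\|^2\le2\sum_{j\in R}s_j^2$. Using $s_j^3\le\beta_j$ we get

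$$|1_R|^2\le64\beta r^3\le r^2,\qquad\|(T-T')\Omega\|^2\le8\beta r,\qquad\|(T-T')\Omega\|\le32\beta r^2. \tag{7}$$

For $j\in S$, only sets $A$ that contain $j$ and meet $R$ contribute to $Q_j(T-T')\Pi$. This operator therefore has norm at most $2(B1_R)_j$, so that

$$\|N^{1/2}(T-T')\Pi\|\le2\lambda r. \tag{8}$$

Now let $\psi_t:=e^{itT}\Omega$, $f(t):=\langle\Omega,\psi_t\rangle$ and

$$\delta_1(t):=\|\Pi\psi_t\|,\qquad\delta_2(t):=\|(1+N)^{-1/2}\psi_t\| .$$

The theorem will be reduced to three estimates:

$$|f'(t)+tf(t)|\le C\varepsilon\{r^2\delta_1(t)+r\delta_2(t)\}\qquad(0\le t\le r), \tag{9}$$

$$\delta_1(r)\le e^{-r^2/16}+C\varepsilon, \tag{10}$$

$$\delta_2(r)\le C(r^{-2}+\varepsilon r)^{1/16}. \tag{11}$$

Suppose that these hold. Taking $r=1$ gives $|f'(t)+tf(t)|\le C\varepsilon$ for $0\le t\le1$. Taking $r=t$ gives

$$|f'(t)+tf(t)|\le C\varepsilon\{t^{7/8}+t(\varepsilon t)^{1/16}\}\qquad(1\le t\le c_0/\varepsilon).$$

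We solve the differential equation and use $\int_0^te^{-(t^2-\tau^2)/2}d\tau\le\min\{t,2/t\}$. This yields

$$|f(t)-e^{-t^2/2}|\le\begin{cases}C\varepsilon t,&0\le t\le1,\\ C\varepsilon\{t^{-1/8}+(\varepsilon t)^{1/16}\},&1\le t\le c_0/\varepsilon.\end{cases}$$

Esseen's smoothing inequality (Feller (1971), Section XVI.3) states that, for every $t_0>0$,

$$D_n\le\frac2\pi\int_0^{t_0}|f(t)-e^{-t^2/2}|\,\frac{dt}t+\frac4{t_0}.$$

The choice $t_0=c_0/\varepsilon$ gives (3). It remains to prove (9)–(11).

### 2.1 The effect of removing a site

For an observable $H$ of the form (1), define $H_j$ as in (2) and put

$$W_j:=H-E_jH-H_j .$$

We call $H$ *admissible* if it has a representation whose interaction matrix is entrywise at most $B$, and if $\|H_j\Omega\|\le s_j$ and $\|H_j\|\le\|T_j\|$ for all $j$. The observable $T$ is admissible. If $H$ is admissible, then so are $-H$, $E_jH$, $H-W_j$ and $e^{i\theta N}He^{-i\theta N}$ for real $\theta$. For the last one, note that $e^{i\theta N}$ is a product of one-site unitaries fixing the $\Omega_j$, so that conjugation by it commutes with every $E_j$.

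**Lemma 2.** *For admissible $H$ and any vector $\chi$,*

$$\|W_j\chi\|\le4b_j\|\chi\|+8\sum_kB_{jk}\|Q_k\chi\| .$$

*Proof of Lemma 2.* Write $H=\sum g_A$ and $A':=A\setminus\{j\}$. Then

$$W_j=\sum_{A\ni j,\ |A|\ge2}w_A,\qquad w_A:=(1-E_{A'})(1-E_j)g_A,\qquad\|w_A\|\le4\|g_A\|. \tag{12}$$

Since $P_{A'}w_AP_{A'}=0$, we have $w_A=w_A(1-P_{A'})+c_A$ with $c_A:=(1-P_{A'})w_AP_{A'}$. Put

$$M:=\sum_A\|w_A\|\,\|(1-P_{A'})\chi\|\le4\sum_kB_{jk}\|Q_k\chi\| .$$

The terms $w_A(1-P_{A'})\chi$ contribute at most $M$. If $A'$ and $D'$ are disjoint, then

$$\langle c_A\chi,c_D\chi\rangle=\langle c_A(1-P_{D'})\chi,\;c_D(1-P_{A'})\chi\rangle .$$

Such pairs contribute at most $M^2$ to $\|\sum_Ac_A\chi\|^2$. The other pairs share a site $k\ne j$ and contribute at most $\sum_k(4B_{jk})^2\|\chi\|^2$. Hence $\|W_j\chi\|\le2M+4b_j\|\chi\|$. □

A *path* is a piecewise constant family $H(\tau)$, $0\le\tau\le\ell$, of admissible observables, with length $\ell\le2r$. Define unitaries $Y(\tau',\tau)$ by

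$$\partial_{\tau'}Y(\tau',\tau)=iH(\tau')Y(\tau',\tau),\qquad Y(\tau,\tau)=1,$$

and call $Y:=Y(\ell,0)$ the *propagator* of the path. We denote by $Y^A$ the propagator of $E_AH(\cdot)$, by $Y^j$ that of $E_jH(\cdot)$, and by $y_j$ that of $H_j(\cdot)$.

Then $Y^A$ acts trivially on $A$, $y_j$ acts only on $j$, and $y_jY^j$ is the propagator of $H(\cdot)-W_j(\cdot)$. For $\tau\le\tau'$, both $Y(\tau',\tau)$ and its adjoint are again propagators of paths. Passing to them commutes with the operations $Y\mapsto Y^A$ and $Y\mapsto y_j$.

Duhamel's formula gives

$$Y-y_jY^j=i\int_0^\ell (y_jY^j)(\ell,\tau)\,W_j(\tau)\,Y(\tau,0)\,d\tau \tag{13}$$

and $y_j-1=i\int_0^\ell y_j(\ell,\tau)H_j(\tau)\,d\tau$. From the latter and $r\ge1$,

$$\|(y_j-1)P_j\|\le2rs_j,\qquad\|y_j-1\|\le v_j:=2r\min\{1,\|T_j\|\},\qquad\sum_jv_j^2b_j^2=4r^2\gamma^2. \tag{14}$$

Introduce

$$K:=e^{16rB},\qquad u:=K(ra+1_R),\qquad p:=b+Bu,\qquad\|\chi\|_*:=\|(1+N)^{1/2}\chi\| .$$

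We have $r\lambda\le1/64$, and $ra_j\le1$ for $j\in S$. Together with (7) this shows that

$$\|K-1\|\le Cr\lambda,\qquad|u|\le Cr\alpha,\qquad|p|\le C\alpha,\qquad\Big(\sum_{j\in S}(ra_jp_j)^2\Big)^{1/2}\le r\lambda|a|+|Bu|\le Cr\lambda\alpha. \tag{15}$$

Note also that $\|X\chi\|_*\le\sqrt2\,\|X\|\,\|\chi\|_*$ when $X$ acts on a single site.

**Lemma 3.** *Let $Y$ be the propagator of a path and let $W_j$ belong to any admissible observable. Then, for all $\chi$ and all $A\subset[n]$,*

$$\|W_jY\chi\|\le Cp_j\|\chi\|_*, \tag{16}$$

$$\|(Y-y_jY^j)\chi\|\le Crp_j\|\chi\|_*, \tag{17}$$

$$\|(Y-Y^A)\chi\|\le C\sum_{k\in A}(u_k+rp_k)\|\chi\|_*+\sum_{k\in A\cap S}v_k\|Q_k\chi\|. \tag{18}$$

*Proof of Lemma 3.* Let $\chi_\tau:=Y(\tau,0)\chi$ and $q_k(\tau):=\|Q_k\chi_\tau\|$. We have

$$\partial_\tau Q_k\chi_\tau=i\,Q_kH(\tau)Q_k\,Q_k\chi_\tau+i\,Q_kH(\tau)P_k\chi_\tau .$$

The first term generates a unitary evolution. In the second, $Q_kHP_k=Q_k(H_k+W_k)P_k$. By Lemma 2,

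$$q(\tau)\le q(0)+8r\|\chi\|\,a+8\int_0^\tau Bq(\tau')\,d\tau' .$$

Since $B$ has non-negative entries, iteration gives

$$q(\ell)\le K\big(q(0)+8r\|\chi\|a\big)\le8\|\chi\|\,u+K\bar q,$$

where $\bar q$ is the restriction of $q(0)$ to $S$. As $|\bar q|\le\|\chi\|_*$, we have $(BK\bar q)_j\le b_j|K\bar q|\le Cb_j\|\chi\|_*$. Another application of Lemma 2 proves (16), and (17) follows by (13).

Next, $\|(Y-Y^k)\chi\|\le Crp_k\|\chi\|_*+\|(y_k-1)\chi\|$. The last term is at most $2rs_k\|\chi\|+v_k\|Q_k\chi\|$ for $k\in S$, and at most $2\|\chi\|$ for $k\in R$. Since $u\ge ra+1_R$, this is (18) for a single site. The general case follows by removing the sites of $A$ one after another. □

The next lemma is a Lieb-Robinson bound (Lieb, Robinson (1972)). The form with a zero-diagonal matrix, which is essential for us, is due to Chen, Lucas (2021). We prove the version that we need.

**Lemma 4.** *Let $Y$ be the propagator of a path and $V_j:=Y(y_jY^j)^*$. Then $\|Q_kV_j-V_jQ_k\|\le K_{jk}$ for $k\ne j$.*

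*Proof of Lemma 4.* The norm in question equals $\|Y^*Q_kY-Y^{j*}Q_kY^j\|$. Fix $k$. For $j\ne k$ let $d_j(\ell)$ be the supremum of this quantity over all paths of length at most $\ell$, and put $d_k(\ell):=1$.

Let $X(\tau):=Y^j(\ell,\tau)^*Q_kY^j(\ell,\tau)$. Differentiating $Y(\tau,0)^*X(\tau)Y(\tau,0)$, we find

$$\|Y^*Q_kY-Y^{j*}Q_kY^j\|\le\int_0^\ell\sum_{A\ni j}\big\|[\,(1-E_j)g_A(\tau),X(\tau)\,]\big\|\,d\tau .$$

The operator $X(\tau)$ lies within distance $\sum_{l\in A\setminus\{j\}}d_l(\ell-\tau)$ of an operator that acts trivially on $A$. If $k\in A$, the zero operator will do. Otherwise remove the sites of $A\setminus\{j\}$ one after another.

It follows that $d(\ell)\le e_k+4\int_0^\ell Bd(\tau)\,d\tau$, where $e_k$ is the $k$-th unit vector. Iteration gives $d(\ell)\le e^{4\ell B}e_k\le Ke_k$. □

### 2.2 Estimation of $f'+tf$

All of (9)–(11) rest on the following integration by parts formula.

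**Lemma 5.** *Let $Y$ be the propagator of a path, let $\psi:=Y\Omega$, and put*

$$c_j:=\frac{\langle T_j\Omega,y_j\Omega\rangle}{\langle\Omega,y_j\Omega\rangle}\quad(j\in S),\qquad\mu:=\sum_{j\in S}c_j+i\int_0^\ell\langle U'\Omega,H(\tau)\Omega\rangle\,d\tau .$$

*Then, for every unit vector $\omega$ in the range of $\Pi$,*

$$|\langle T'\omega,\psi\rangle-\mu\langle\omega,\psi\rangle|\le C\varepsilon\big\{r^2\|\Pi\psi\|+r\,\|(1+N)^{-1/2}\psi\|\big\}.$$

*Proof of Lemma 5.* Throughout the proof $j$ ranges over $S$. By (14) the denominator of $c_j$ has modulus at least $\frac12$, so $|c_j|\le2s_j$.

Write $U'\omega=\sum_{A\subset S}\xi_A$, where the excited sites of $\xi_A$ within $S$ are exactly those of $A$. As $U'$ acts only on $S$, the norms $\|\xi_A\|$ are the same as for $\omega=\Omega$, where $U'\Omega=P_RU\Omega$. In particular $\xi_A=0$ for $|A|\le1$. Define

$$\eta_j:=\sum_{A\ni j}|A|^{-1}\xi_A,\qquad\chi_j:=(T_j-\bar c_j)\omega+y_j\eta_j .$$

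Then $\sum_j\eta_j=U'\omega$, and (6) gives

$$\|\chi_j\|_*\le Ca_j,\qquad\|Q_k\eta_j\|_*\le B_{jk}\quad(k\in S\setminus\{j\}),\qquad\sum_{j,k\in S}\|Q_k\eta_j\|^2\le1. \tag{19}$$

The vector $y_jY^j\Omega$ has the tensor factor $y_j\Omega_j$ at site $j$. It is orthogonal to $(T_j-\bar c_j)\omega$ by the choice of $c_j$, and to $y_j\eta_j$ because $P_j\eta_j=0$. Hence $\langle V_j\chi_j,\psi\rangle=\langle\chi_j,y_jY^j\Omega\rangle=0$. Consequently

$$\langle T'\omega,\psi\rangle=\sum_jc_j\,\langle\omega,\psi\rangle+\langle\zeta,\psi\rangle,$$

where

$$\zeta=\zeta_1+\zeta_2:=\sum_j(1-y_j)\eta_j+\sum_j(1-V_j)\chi_j .$$

We will show that

$$\|N^{1/2}\zeta\|\le C\varepsilon r \tag{20}$$

and that, for all unit vectors $\omega'$ in the range of $\Pi$,

$$\Big|\langle\zeta,\omega'\rangle-i\int_0^\ell\langle U'\Omega,H(\tau)\Omega\rangle\,d\tau\;\langle\omega,\omega'\rangle\Big|\le C\varepsilon r^2. \tag{21}$$

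The lemma then follows on applying (21) to $\Pi\psi$ and pairing (20) with $(1-\Pi)\psi$, on which $N\ge1$.

*Proof of (20).* We split $\zeta_1=\sum_jQ_j(1-y_j)\eta_j-\sum_jP_jy_j\eta_j$. The terms of the first sum preserve the set of excited sites. So, by the Cauchy-Schwarz inequality, (6) and (14),

$$\Big\|N^{1/2}\sum_jQ_j(1-y_j)\eta_j\Big\|^2\le\sum_A\sum_{j\in A}v_j^2\|\xi_A\|^2\le\sum_jv_j^2b_j^2\le4r^2\gamma^2 .$$

Applying (14) to $y_j^*$ gives $\|P_jy_jQ_j\|\le2rs_j$. For $k\in S$, the image of the second sum under $Q_k$ therefore has norm at most $2r\sum_jB_{kj}s_j$. Thus $\|N^{1/2}\zeta_1\|\le2r(\gamma+\lambda)$.

For $\zeta_2$ we use (17) for $Y^*$, which says that $\|(1-V_j)\chi\|\le Crp_j\|\chi\|_*$. For $k\in S\setminus\{j\}$,

$$Q_k(1-V_j)\chi_j=(V_jQ_k-Q_kV_j)\chi_j+(1-V_j)y_jQ_k\eta_j .$$

By Lemma 4 and (19), for $k\in S$,

$$\|Q_k\zeta_2\|\le C\big\{ra_kp_k+((K-1)a)_k+r(Bp)_k\big\}.$$

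Now (15) gives $\|N^{1/2}\zeta_2\|\le Cr\lambda\alpha$, which proves (20).

*Proof of (21).* Each component of $(1-y_j)\eta_j$ has an excited site in $S\setminus\{j\}$, so $\langle\zeta_1,\omega'\rangle=0$. Since $1-V_j^*=(Y-y_jY^j)Y^*$, formula (13) gives

$$\langle\zeta_2,\omega'\rangle=i\int_0^\ell I(\tau)\,d\tau,\qquad I(\tau):=\sum_j\langle x_jX^j\chi_j,\;W_jX\omega'\rangle .$$

Here $W_j$ belongs to $H:=H(\tau)$, and $X:=Y(\ell,\tau)^*$ is a propagator with one-site propagators $x_j=y_j(\ell,\tau)^*$. We simplify $I(\tau)$ in four steps, each at a cost of $O(\varepsilon r)$.

(i) Replace $X\omega'$ by $x_jX^j\omega'$. We move $W_j$ to the left of the inner product and use (16), (17) and (15). The cost is at most

$$C\sum_jp_ja_j\cdot rp_j\le Cr\lambda\alpha^2 .$$

(ii) Delete both factors $X^j$. To do so, expand $W_j$ as in (12). The unitary $X^A$ commutes with $w_A$, so for any vectors $\chi,\chi'$,

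$$|\langle X^j\chi,w_AX^j\chi'\rangle-\langle\chi,w_A\chi'\rangle|\le\|w_A\|\big\{\|(X^j-X^A)\chi\|\,\|\chi'\|+\|\chi\|\,\|(X^j-X^A)\chi'\|\big\}.$$

Take $\chi=x_j\chi_j$ and $\chi'=x_j\omega'$. For $k\in S\setminus\{j\}$ we have $\|Q_k\chi\|=\|Q_k\eta_j\|$ and $Q_k\chi'=0$. Apply (18) to the propagator $X^j$ and the set $A\setminus\{j\}$. By (14), (15) and (19), the total cost is at most

$$C\sum_j\sum_{k=1}^nB_{jk}a_j(u_k+rp_k)+C\sum_{j,k\in S}B_{jk}v_k\|Q_k\eta_j\|\le Cr(\lambda\alpha^2+\gamma).$$

We are left with $\sum_j\langle x_j\chi_j,W_jx_j\omega'\rangle$.

(iii) Replace $W_j$ by $W_j':=E_RW_j$. By (12), $\|W_j-W_j'\|\le8(B1_R)_j$, so the cost is at most $Cr\lambda\alpha$. The operator $W_j'$ acts only on $S$. It satisfies $P_{S\setminus\{j\}}W_j'P_{S\setminus\{j\}}=0$ and, by Lemma 2,

$$\|W_j'P_{S\setminus\{j\}}\|=\|W_j'P_{[n]\setminus\{j\}}\|\le4b_j .$$

The part $(T_j-\bar c_j)\omega$ of $\chi_j$ now contributes nothing, which leaves $\sum_j\langle x_jy_j\eta_j,W_j'x_j\omega'\rangle$.

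(iv) Replace $x_jy_j=y_j(\tau,0)$ and $x_j$ by $1$. By (14) and (19) the cost is at most $8\sum_jv_jb_j\|\eta_j\|\le16r\gamma$.

Finally, $E_RH=W_j'+E_jE_RH+H_j$. The last two operators map $\omega'$ to vectors orthogonal to $\eta_j$, because in $\eta_j$ both $j$ and some other site of $S$ are excited. Therefore

$$\sum_j\langle\eta_j,W_j'\omega'\rangle=\langle U'\omega,(E_RH)\omega'\rangle=\langle U'\Omega,H\Omega\rangle\,\langle\omega,\omega'\rangle .$$

Integration over $\tau\in[0,\ell]$ gives (21). □

We apply Lemma 5 to the constant path $H(\tau)=T$ of length $t\le r$. A Taylor expansion gives

$$c_j=\mathbb E\,T_je^{itT_j}\big/\,\mathbb E\,e^{itT_j}=its_j^2+O(t^2\beta_j).$$

By (7), $\mu=it\|T'\Omega\|^2+O(\beta r^2)=it+O(\beta r^2)$. So for unit vectors $\omega$ in the range of $\Pi$,

$$|\langle T'\omega,\psi_t\rangle-it\langle\omega,\psi_t\rangle|\le C\varepsilon\{r^2\delta_1(t)+r\delta_2(t)\}. \tag{22}$$

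Moreover, (7) and (8) give

$$|\langle(T-T')\Omega,\psi_t\rangle|\le32\beta r^2\delta_1(t)+C\lambda r\delta_2(t).$$

Since $f'(t)=i\langle T\Omega,\psi_t\rangle$, the choice $\omega=\Omega$ in (22) proves (9).

### 2.3 Estimation of $\delta_1$

We have

$$\frac d{dt}\,\delta_1^2(t)=-2\,\mathrm{Im}\,\langle T\Pi\psi_t,\psi_t\rangle .$$

The number $\langle(T-T')\Pi\psi_t,\Pi\psi_t\rangle$ is real. By (8),

$$|\langle(T-T')\Pi\psi_t,(1-\Pi)\psi_t\rangle|\le2\lambda r\,\delta_1(t).$$

To the remaining term $\langle T'\Pi\psi_t,\psi_t\rangle$ we apply (22), with $\omega$ proportional to $\Pi\psi_t$. Since $\delta_2\le1$, there is an absolute constant $C_1$ such that

$$\frac d{dt}\,\delta_1^2\le-2(t-C_1\varepsilon r^2)\,\delta_1^2+C\varepsilon r\,\delta_1 .$$

We now fix $c_0$ so that $C_1c_0\le\frac14$. For $r/2\le t\le r$ it follows that

$$\frac d{dt}\,\delta_1^2\le-\frac r2\,\delta_1^2+C\varepsilon r\,\delta_1\le-\frac r4\,\delta_1^2+C\varepsilon^2r .$$

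As $\delta_1(r/2)\le1$, we obtain $\delta_1^2(r)\le e^{-r^2/8}+C\varepsilon^2$, and hence (10).

### 2.4 Estimation of $\delta_2$

The trivial bound $\delta_2\le1$ would give Theorem 1 with an extra factor $\log(1/\varepsilon)$. To avoid it, we show that the distribution of $N$ in the state $\psi_r$ is spread out.

For real $\theta$ and $0\le t\le r$ put

$$Z:=e^{i\theta N},\qquad\phi_\theta(t):=e^{-itT}Ze^{itT}\Omega,\qquad h_\theta(t):=\langle\Omega,\phi_\theta(t)\rangle=\langle\psi_t,Z\psi_t\rangle .$$

Then

$$h_\theta'(t)=-i\,\langle T\Omega,\phi_\theta(t)\rangle+i\,\overline{\langle T\Omega,\phi_{-\theta}(t)\rangle}. \tag{23}$$

We have $\phi_\theta(t)=Y\Omega$ for the path that equals $ZTZ^*$ on $[0,t]$ and $-T$ on $(t,2t]$. For $j\in S$, the factor of $Z$ at site $j$ is $e^{i\theta}+(1-e^{i\theta})P_j$. Since $\mathbb ET_j=0$,

$$\langle T_j\Omega,y_j\Omega\rangle=(1-e^{i\theta})\;\overline{\mathbb E\,T_je^{itT_j}}\;\mathbb E\,e^{itT_j}=-it(1-e^{i\theta})s_j^2+O(t^2\beta_j).$$

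Because $\langle\Omega,y_j\Omega\rangle=1+O(ts_j)$ has modulus at least $\frac12$, the same expansion holds for $c_j$. The integral in the definition of $\mu$ equals $t\langle U'\Omega,(Z-1)U'\Omega\rangle$. Hence

$$\mu=-it\,z(\theta)+O(\beta r^2),\qquad z(\theta):=\langle T'\Omega,(1-Z)T'\Omega\rangle .$$

Lemma 5 with $\omega=\Omega$, together with (7), gives

$$\langle T\Omega,\phi_\theta(t)\rangle=-it\,z(\theta)h_\theta(t)+O(\varepsilon r^2).$$

Changing the sign of $\theta$ conjugates both $z(\theta)$ and $h_\theta(t)$. So (23) becomes

$$h_\theta'(t)=-2t\,z(\theta)\,h_\theta(t)+O(\varepsilon r^2),\qquad h_\theta(0)=1 .$$

Let $\kappa(\theta):=\mathrm{Re}\,z(\theta)\ge0$ and $x:=r^{-2}+\varepsilon r$. Solving the equation, we get

$$|h_\theta(r)|\le e^{-r^2\kappa(\theta)}+C\varepsilon r^2\int_0^re^{-\kappa(\theta)r(r-t)}dt\le\frac{Cx}{\kappa(\theta)} .$$

As also $|h_\theta(r)|\le1$, we have $|h_\theta(r)|^2\le C(x/\kappa(\theta))^{1/4}$.

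Now $\kappa(\theta)=\sum_{m\ge1}\nu_m(1-\cos m\theta)$, where $\nu_m$ is the squared norm of the component of $T'\Omega$ with $N=m$. We have $\nu_0=0$ and, by (7), $\sum_m\nu_m\ge\frac12$. Jensen's inequality gives

$$\int_0^{2\pi}\kappa(\theta)^{-1/4}d\theta\le2^{1/4}\int_0^{2\pi}(1-\cos\theta)^{-1/4}d\theta\le C .$$

Let $\pi_m$ be the probability that $N=m$ in the state $\psi_r$, so that $h_\theta(r)=\sum_m\pi_me^{im\theta}$. By Parseval's identity, $\sum_m\pi_m^2\le Cx^{1/4}$. Therefore

$$\delta_2^2(r)=\sum_{m\ge0}\frac{\pi_m}{1+m}\le C\Big(\sum_m\pi_m^2\Big)^{1/2}\le Cx^{1/8}.$$

This is (11), and Theorem 1 is proved. □

## 3 Application: quantum U-statistics and many-body energies

We begin with U-statistics of order $m$.

**Corollary 6.** *Let $T=\sum_{|A|=m}g_A$ with $\|g_A\|\le1$, and let $\sigma>0$. Then*

$$D_n\le\frac{Cm}\sigma\binom{n-1}{m-1}.$$

*In particular, suppose that all $\rho_j$ are equal and that all $g_A$ are copies of one symmetric kernel, whose one-site projection has variance $v>0$. Then $D_n\le Cm\,(nv)^{-1/2}$.*

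*Proof of Corollary 6.* We have $\|T_j\|\le2\binom{n-1}{m-1}$ and $\beta\le\sigma^2\max_j\|T_j\|$. Moreover

$$\Delta\le(n-1)\binom{n-2}{m-2}=(m-1)\binom{n-1}{m-1}.$$

Now apply (4). In the symmetric case $\sigma^2\ge s^2=n\binom{n-1}{m-1}^2v$. □

Next we consider a two-sample statistic. Take $n_1$ copies of a state $\rho$ and $n_2$ copies of a state $\rho'$ on the same space. Let $F_{jk}$ be the operator that swaps sites $j$ and $k$, and let

$$T:=\sum_{j\le n_1<k}F_{jk}. \tag{24}$$

Then $T/(n_1n_2)$ is an unbiased estimator of the overlap $\vartheta:=\mathrm{tr}\,\rho\rho'$. It is used in testing whether $\rho=\rho'$ (see Bădescu, O'Donnell, Wright (2019)). Put $v:=\mathrm{tr}\,\rho(\rho'-\vartheta)^2$ and $v':=\mathrm{tr}\,\rho'(\rho-\vartheta)^2$.

**Corollary 7.** *If $\vartheta<1$, the statistic (24) satisfies, in every dimension,*

$$D_n\le\frac{C\max\{n_1,n_2\}}{\sqrt{n_1n_2\,\{1-\vartheta^2+(n_2-1)v+(n_1-1)v'\}}}.$$

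*Proof of Corollary 7.* Each swap has variance $1-\vartheta^2$. Two different swaps have covariance $v$ if they share a site of the first sample, $v'$ if they share a site of the second, and $0$ otherwise. So the denominator equals $\sigma$.

The $T_j$ are copies of $n_2(\rho'-\vartheta)$ and of $n_1(\rho-\vartheta)$, whence $\beta\le\max\{n_1,n_2\}\,\sigma^2$. Since $\Delta^2=n_1n_2$, the claim follows from (4). □

The following result requires neither a dominant linear part nor any geometry.

**Corollary 8.** *Let $T$ be as in (1), with $\sigma>0$ and $\sum_{A\ni j}|A|\,\|g_A\|\le J$ for all $j$. Then*

$$D_n\le C\,nJ^3/\sigma^3 .$$

*Suppose instead that the state is obtained from a product state by $d$ layers of two-site unitaries, acting on arbitrary disjoint pairs in each layer. Then the same bound holds with $4^dJ$ in place of $J$, the mean and variance being taken in that state.*

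*Proof of Corollary 8.* The row sums of $B$ are at most $J$, so $\lambda\le J$ and $\Delta^2\le nJ^2$. As $\|T_j\|\le2J$, the first claim follows from (5).

For the second claim, conjugate $T$ by the circuit. The support of each $g_A$ grows by a factor of at most $2^d$, and each site is reached from at most $2^d$ sites. So the first claim applies with $4^dJ$. □

Theorem 1 reaches well beyond Corollary 8 when the degrees grow. Let $G$ be a graph with $M\ge1$ edges and largest adjacency eigenvalue $\lambda(G)$. Place a qubit in the state $|0\rangle$ at each vertex, and consider the XY Hamiltonian

$$T=\sum_{\{j,k\}\in G}(\mathsf X_j\mathsf X_k+\eta\,\mathsf Y_j\mathsf Y_k),\qquad|\eta|\le\tfrac12,$$

where $\mathsf X,\mathsf Y$ are Pauli matrices. Here all $T_j$ vanish and $\sigma^2=(1-\eta)^2M$. So (5) gives

$$D_n\le C\,\lambda(G)/\sqrt M .$$

For a $d$-regular graph this is $O(\sqrt{d/n})$, which tends to zero whenever $d=o(n)$.

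## 4 Optimality of the terms

For sums of independent random signs we have $\lambda=\gamma=0$, and $D_n$ is of order $\beta$. It remains to discuss $\lambda$ and $\gamma$.

Fix $0<\kappa\le1$, and let $L_\kappa$ be the law of $\kappa(\xi-\kappa^{-2})$, where $\xi$ is Poisson with mean $\kappa^{-2}$. By Chebyshev's inequality $L_\kappa$ has an atom of mass at least $3\kappa/20$. So if standardized observables converge in law to $L_\kappa$, then

$$\liminf_{n\to\infty}D_n\ge3\kappa/40. \tag{25}$$

In both examples the sites are qubits in the state $|0\rangle$, and $\mathsf a_j$ denotes the operator $|0\rangle\langle1|$ at site $j$. The examples are modelled on the Fock space representation of the Poisson law (see Hudson, Parthasarathy (1984)).

*The term $\lambda$.* Let

$$T=n^{-1/2}\sum_j(\mathsf a_j+\mathsf a_j^*)+\frac\kappa n\sum_{j<k}(\mathsf a_j^*\mathsf a_k+\mathsf a_k^*\mathsf a_j).$$

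Then $\sigma=1$, $\beta=n^{-1/2}$, $\gamma\to0$ and $\lambda,\Delta\le\kappa$.

In the orthonormal basis of symmetric vectors with $m=0,1,\dots,n$ excited sites, $T$ is a Jacobi matrix. Its diagonal entries are $\kappa m(n-m)/n$ and its off-diagonal entries are $\sqrt{(m+1)(n-m)/n}$. These tend to $\kappa m$ and $\sqrt{m+1}$, the recurrence coefficients of the Charlier polynomials for $L_\kappa$. So all moments of $T$ converge to those of $L_\kappa$, and (25) holds.

In this example $U\Omega=0$, so that $\mathrm{var}(U)=0$. Hence no inequality of the form $D_n\le C(\beta+\mathrm{var}(U)^{1/2})$ is valid for non-commuting kernels, even in the symmetric i.i.d. case of order 2.

*The term $\gamma$.* Let $n=2m$ and

$$T=m^{-1/2}\sum_{l=1}^m(\mathsf a_{2l-1}\mathsf a_{2l}+\mathsf a_{2l-1}^*\mathsf a_{2l}^*)+\frac\kappa2\sum_j\mathsf a_j^*\mathsf a_j .$$

Now $\sigma=\Delta=1$, $\beta=0$, $\lambda=m^{-1/2}$ and $\gamma=\kappa/\sqrt2$.

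The $m$ pairs give independent summands. For fixed $\kappa$, each takes the value $\kappa+O(m^{-1})$ with probability $(m\kappa^2)^{-1}+O(m^{-2})$, and the value $-(m\kappa)^{-1}+O(m^{-2})$ otherwise. The limit law is again $L_\kappa$, so (25) holds.

Thus none of $\beta$, $\lambda$ and $\gamma$ can be omitted from (3), or replaced there by a higher power of itself.
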